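# Tight Regret Bounds for Many-Armed Time-Decaying Bandits with Exponential or Power-Law Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system chooses among items that keep arriving and lose their appeal with age. Komiyama and Qin modeled the expected reward of each item as a constant plus an unknown combination of $d$ known decaying functions, and bounded the regret by $O(d\sqrt{Kn}\log n)$ for $K$ arms and $n$ rounds. We determine how far this bound can be improved for the standard decay laws. Fix $d\ge2$ exponentials, or $d\ge2$ power laws with a common exponent, whose time constants are distinct and proportional to $n$. Suppose that arrivals do not depend on the algorithm, and that $K$ and $n/K$ exceed a threshold depending on the basis and on the bound on the weights. We prove that the minimax expected regret is
$$\Theta\Big(\sqrt{dKn\,\min\{d\log K,\ \log(n/K)\}}\Big),$$
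with absolute constants. For long horizons, the regret is therefore linear in $d$ for every such basis, and the factor $\log n$ can be reduced to $\sqrt{\log K}$ but no further.

## 1 Introduction

In the multi-armed bandit (MAB) problem, a system repeatedly selects an arm and observes only the reward of that arm. News recommendation is a standard example: the arms are articles, the rounds are user visits, and the expected reward is the click-through rate (CTR). With $K$ stationary arms and $n$ rounds, the minimax regret is $\Theta(\sqrt{Kn})$ [2,4].

News articles, however, are published continually and grow stale at different speeds. Komiyama and Qin [10] captured both effects in the time-decaying MAB, where each CTR is a constant plus an unknown combination of $d$ basic functions of the article's age. For bounded features and weights, their algorithm has regret $O(d\sqrt{Kn}\log n)$. They asked for better bounds.

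The theory of linear bandits gives a partial answer. The problem embeds in a linear bandit of dimension $(d+1)K$ with at most $K$ actions per round. The algorithm of Li, Wang and Zhou [11], which refines [3,5], then has regret $O(\sqrt{dKn\log n\log K})$ up to iterated logarithms. The lower bounds in [5,11] let the adversary design the contexts, so they do not apply to a prescribed family of smooth decays.¹ For such a family, the best earlier lower bound we know is the stationary one, $\Omega(\sqrt{Kn})$. Since smooth decays are nearly collinear, one might hope that this rate is attainable.

We show that it is not. With $d\ge2$ basic functions, an article can keep pace with its competitors until age $s$, pull ahead for a time of order $s/d^2$, and then fall behind for good, while its CTR decreases throughout. There are about $d^2$ such events for each doubling of the age, and one display gives substantial evidence about only a few of them. Because articles keep arriving, many age scales are present at once, and the system has to watch all of them.

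Our contributions are as follows. Both concern exponential and power-law bases with $d\ge2$, including the three bases in the experiments of [10].

1. We prove a lower bound of order $\sqrt{dKn\min\{d\log K,\log(n/K)\}}$ for each such basis whose time constants scale with $n$, once $K$ and $n/K$ are large enough (Theorem 2).
2. We design an algorithm that matches it up to an absolute constant (Theorem 1). Its regret is $O(d\sqrt{Kn\log(dK)})$ for all $n\ge K\ge2$, whatever the decay rates and the bound on the weights.

¹ Other related papers treat different classes: arbitrary nonincreasing rewards [13], Hölder-smooth rewards [8] and piecewise polynomial rewards [12], each with a fixed set of arms, and arriving arms with stationary rewards [16].

## 2 Problem Setup

Let $d\ge2$ and $n\ge K\ge2$. There are at most $K$ arms. Arm $i$ joins the candidate set $\mathcal K_t$ at round $t_i$ and stays, and $\mathcal K_1\neq\emptyset$. As in the experiments of [10], we measure age relative to the horizon: $u_{i,t}=(t-t_i)/n$.

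Let $g_0=1$, let $g_1,\dots,g_d$ be the basic decaying functions, and put $\boldsymbol x(u)=(g_0(u),\dots,g_d(u))^\top$. At round $t$ the system selects $I_t\in\mathcal K_t$ and receives a Bernoulli reward with mean $\mu_{I_t,t}$, where
$$\mu_{i,t}=\phi_i(u_{i,t}),\qquad \phi_i=\boldsymbol\theta_i^\top\boldsymbol x,\qquad\|\boldsymbol\theta_i\|\le S.$$
We assume that $S\ge1$ and that $\mu_{i,t}\in[0,1]$ is nonincreasing in $t$. The weights may have either sign. Weights and arrival times are fixed before play, and the system knows $n$, $K$, $S$ and the basis.

The regret is $\mathrm R(n)=\sum_t(\max_{i\in\mathcal K_t}\mu_{i,t}-\mu_{I_t,t})$. For a given basis, $\mathrm R^*(n,K)$ is the infimum over algorithms of the largest value of $\mathbb E\,\mathrm R(n)$ over instances.

The letters $c,C$ denote positive absolute constants, and $G$ denotes a constant depending only on the basis. Their values may change between occurrences. Write $\mathrm V(u_0,\dots,u_k)=\prod_{i<j}(u_j-u_i)$.

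**Definition 1.** A basis is *regular* if, for some $\eta\in(0,1]$, its functions are analytic and nonincreasing near $\mathcal I=[-\eta,1]$, and for each $k\le d$,
$$\det[g_l(u_j)]_{j,l=0}^k=\pm\mathrm V(u_0,\dots,u_k)\,H_k(u_0,\dots,u_k),\tag{1}$$
where the sign is fixed and $H_k$ is positive and nonincreasing in each argument on $\mathcal I^{k+1}$.

The quotient $H_k$ is automatically symmetric and analytic.

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_d>0$ be distinct and let $\alpha>0$. The bases $g_k(u)=e^{-\lambda_ku}$ and $g_k(u)=(1+\lambda_ku)^{-\alpha}$ are regular.*

*Proof.* The Harish-Chandra–Itzykson–Zuber formula [6,7] states that
$$\det[e^{a_lu_j}]_{j,l=0}^k=c_k\mathrm V(a)\mathrm V(u)\int\exp\Big(\sum_{j,l}a_lu_j|U_{lj}|^2\Big)dU,\tag{2}$$
where $c_k>0$ and $dU$ is Haar measure on the unitary group. Taking $a_0=0$ and $a_l=-\lambda_l$ proves the exponential case.

For $u>-1/\lambda$, the function $(1+\lambda u)^{-\alpha}$ is a positive multiple of $\int_0^\infty e^{-zu}e^{-z/\lambda}z^{\alpha-1}dz$. By multilinearity and symmetrization, the determinant in (1) is a positive multiple of
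$$\int_{0=z_0<z_1<\dots<z_k}\det[e^{-z_lu_j}]_{j,l=0}^k\;\det[e^{-z_l/\lambda_j}]_{j,l=1}^k\;\prod_{l=1}^kz_l^{\alpha-1}dz_l .$$
By (2), the second determinant has a fixed sign. The first, divided by $\mathrm V(u)$, is a fixed sign times a positive nonincreasing function of $u$. This proves the claim at distinct points of $(-1/\max_l\lambda_l,\infty)$. Monotonicity extends to coinciding points by continuity, and positivity then follows from monotonicity. ∎

Let $V_k=\operatorname{span}(g_0,\dots,g_k)$. For $z\in\mathcal I^k$, put $h_z(u)=H_k(z,u)\prod_j(u-z_j)$.

**Lemma 2.** *For a regular basis, $h_z\in V_k$, and $h_z$ is nonnegative and nondecreasing on $[\max_jz_j,1]$. If the $z_j$ are distinct, every element of $V_k$ that vanishes at all of them is a multiple of $h_z$.*

*Proof.* Membership follows from (1) for distinct $z_j$, and in general by taking limits. By (1), a nonzero element of $V_k$ has at most $k$ distinct zeros, which gives the last claim.

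The value $H_l(u,\dots,u)$ is a nonzero multiple of the Wronskian of $g_1',\dots,g_l'$. When these Wronskians have no zeros for $l\le k$, a nontrivial combination of $g_1',\dots,g_k'$ has at most $k-1$ zeros counted with multiplicity [9, Ch. XI]. By Rolle's theorem, $h_z'$ already has $k-1$ zeros in $[\min_j z_j,\max_j z_j]$. It thus has none to the right of this interval, where $h_z$ starts from zero and is positive. ∎

## 3 Algorithm

Our algorithm eliminates arms in layers that keep separate data, following Auer [3]. As in [2,11], finer layers tolerate more failures. A union bound over the arms would still cost an extra factor $\sqrt{\log K}$. We avoid it by counting how often each forecast is relied on, and correcting heavily used forecasts with fresh samples.

**Forecasters.** Let $\nu_0$ be a measure on $d+1$ distinct points of $[-\eta,0)$. Its weights are positive and so small that its mass is at most 1 and $\int(\boldsymbol\theta^\top\boldsymbol x)^2d\nu_0\le1$ whenever $\|\boldsymbol\theta\|\le S$. It acts as a regularizer. With $\boldsymbol y(u)=(1,u,\dots,u^d)^\top$, define
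$$\mathbf A_\nu=\int\boldsymbol x\boldsymbol x^\top d\nu,\qquad\kappa_\nu(u)=\|\boldsymbol x(u)\|^2_{\mathbf A_\nu^{-1}},\qquad \mathbf M_\nu=\int\boldsymbol y\boldsymbol y^\top d\nu,\qquad\bar\kappa_\nu(u)=\|\boldsymbol y(u)\|^2_{\mathbf M_\nu^{-1}}.$$

A *forecaster* collects *training samples* $(u_s,r_s)$, each an age and a reward of one arm, in batches of size $B$. Its measure is $\nu=\nu_0+\sum_s\delta_{u_s}$, and its forecast at age $u$ is $\boldsymbol x(u)^\top\mathbf A_\nu^{-1}\sum_sr_s\boldsymbol x(u_s)$. Both sums run over completed batches only. The forecaster is *ready* if $\bar\kappa_\nu(u)\le1/B$ at the current age. A *phase* is a maximal period during which $\nu$ is constant.

**Calibration.** Each phase $p$ has a counter $N_p$, initially zero, and a *rank* $k=1+\lfloor\log_2(1+N_p/B)\rfloor$. When the forecaster is ready, $B\kappa_\nu(u)\in[0,1]$ by Lemma 4 below. Split $[0,1]$ into $k^4$ equal intervals and let $b$ be the one containing $B\kappa_\nu(u)$. The triple $(p,k,b)$ is the current *cell*.

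A cell is *full* once it holds $Bk^4$ *calibration samples*. If the current cell is not full, the estimate $\hat\mu$ is the forecast. If it is full, we add the average of the residuals (reward minus forecast) of its samples.

**Parameters.** Choose $T_0\ge1$ such that $\max_{[-1,1]}\pi^2\le T_0\int\pi^2d\nu_0$ for all polynomials $\pi$ of degree at most $d$. Put $G_0=16dT_0$, which depends only on the basis and $S$, and
$$\gamma=d\min\{d\log(dK),\ \log(G_0n/K)\}.$$
If $\gamma K\ge n$, we play arbitrarily. Otherwise choose the integer $\Lambda$ such that $\epsilon=4^{-\Lambda}$ satisfies $\epsilon\le\sqrt{\gamma K/n}<4\epsilon$. Set
$$\sigma_\ell=4^\ell\epsilon,\qquad \epsilon_\ell=8^\ell\epsilon,\qquad B_\ell=\sigma_\ell^{-2}.$$
Each arm has a forecaster with batch size $B_\ell$ in each layer $\ell=0,\dots,\Lambda$. Ties are broken by arm index.

**Algorithm 1. Calibrated elimination (round $t$)**

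Set $\mathcal A\leftarrow\mathcal K_t$. For $\ell=\Lambda,\Lambda-1,\dots,0$:

1. If some arm of $\mathcal A$ is not ready in layer $\ell$, play the first such arm, store the result as a training sample of layer $\ell$, and end the round.
2. Compute the layer-$\ell$ estimates $\hat\mu_i$ for $i\in\mathcal A$. Let $j$ maximize them, and put $\mathcal A'=\{i\in\mathcal A:\hat\mu_i\ge\hat\mu_j-2\epsilon_\ell\}$.
3. Put $\mathcal U=\{j\}$. If $\ell\ge1$ and some arm of $\mathcal A'$ is not ready in layer $\ell-1$, add the first such arm to $\mathcal U$.
4. If the current layer-$\ell$ cell of an arm of $\mathcal U$ is not full, play the first such arm, store the result as a calibration sample of that cell, and end the round.
5. *Use* each arm of $\mathcal U$, that is, add one to the counter of its current layer-$\ell$ phase. Set $\mathcal A\leftarrow\mathcal A'$.

If the loop finishes, play $j$.

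## 4 Regret Bound

The next theorem bounds the regret of Algorithm 1. Its second bound has no logarithm of the horizon and no dependence on the decay rates.

**Theorem 1.** *For every regular basis and all $n\ge K\ge2$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm R(n)\le C\sqrt{\gamma Kn}\le Cd\sqrt{Kn\log(dK)}.$$

The claim is trivial if $\gamma K\ge n$, so we assume otherwise. We first count the phases, by a determinant-doubling argument as in [1].

**Lemma 3.** *Layer $\ell$ has at most $\Phi_\ell$ phases and at most $\Phi_\ell B_\ell$ training samples, where $\Phi_\ell$ is a deterministic integer with*
$$16^{-\ell}n\le\Phi_\ell B_\ell\le C(\ell+1)16^{-\ell}n.\tag{3}$$

*Proof.* Fix a forecaster and write $B=B_\ell$. Let $\nu_j$ and $\mathbf M_j$ be its measure and matrix after $j$ batches. Each sample of the next batch has $\bar\kappa_{\nu_j}>1/B$. Since $\det(\mathbf I+\mathbf X)\ge1+\operatorname{tr}\mathbf X$ for $\mathbf X\succeq0$, we get $\det\mathbf M_{j+1}\ge2\det\mathbf M_j$.

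Suppose that $\max_{[-1,1]}\pi^2\le T\int\pi^2d\nu_{j_0}$ for all polynomials of degree at most $d$, where $BT\ge1$. For $j>j_0$, the mass of $\nu_j$ is at most $2jB$, so $\mathbf M_j\preceq2jBT\,\mathbf M_{j_0}$. Thus $2^{j-j_0}\le(2jBT)^{d+1}$, which gives
$$j\le2j_0+Cd\log(dBT).\tag{4}$$
Taking $j_0=0$ and $T=T_0$, and using $B\le16n/K$, yields $j\le Cd\log(G_0n/K)$.

Next take $j_0=2(d+1)$, if that many batches are completed. Their ages are $2(d+1)B$ distinct multiples of $1/n$. At least half of them satisfy $\pi^2\le\int\pi^2d\nu_{j_0}/((d+1)B)$. Every $B$-th of these gives $d+1$ nodes at mutual distance at least $B/n$. Lagrange interpolation at these nodes shows that we may take $BT=(d+1)(2n/B)^{2d}$. Since $n/B\le16^\ell\gamma K\le16^\ell(dK)^3$, inequality (4) gives $j\le C(\ell+1)d^2\log(dK)$.

We may therefore take $\Phi_\ell=\lceil C(\ell+1)\gamma K\rceil$. Then (3) follows from $n\le\gamma K/\epsilon^2<16n$. ∎

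The next lemma says that extrapolation in a regular basis is no harder than polynomial extrapolation, and that the forecast error varies in a controlled way. It is in the spirit of the comparison theorems for Descartes systems [14].

**Lemma 4.** *Let $\nu$ be the measure of a forecaster. Let $\boldsymbol\omega=(\omega_0,\dots,\omega_d)$ be the Gram–Schmidt orthonormalization of $g_0,\dots,g_d$ in $L^2(\nu)$, so that $\kappa_\nu=\|\boldsymbol\omega\|^2$. If $\max\operatorname{supp}\nu<u\le u'\le1$, then*
$$\|\boldsymbol\omega(u')-\boldsymbol\omega(u)\|^2\le\kappa_\nu(u')-\kappa_\nu(u)\qquad\text{and}\qquad\kappa_\nu(u)\le\bar\kappa_\nu(u).$$

*Proof.* For a nonzero $f\in V_d$, list in order the support points where $f\ne0$. There is at least one. Choose a zero of $f$ between each consecutive pair with opposite signs, and let $z(f)$ be the tuple of chosen zeros. Then $fh_{z(f)}$ has one strict sign on the listed points.

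Since $\omega_k$ is orthogonal to $V_{k-1}$, the tuple $z(\omega_k)$ has length $k$. By Lemma 2, $\omega_k$ keeps its sign and $|\omega_k|$ is nondecreasing to the right of the support. Hence $(\omega_k(u')-\omega_k(u))^2\le\omega_k(u')^2-\omega_k(u)^2$. Summing over $k$ gives the first claim.

Now let $f=\sum_k\omega_k(u)\omega_k$ and $z=z(f)$. We have $\int fh\,d\nu=h(u)$ for all $h\in V_d$. If $z$ had length less than $d$, the choice $h=h_{(z,u)}$ would make the left side nonzero and the right side zero. So $z$ has length $d$, and $f=ah_z$ for some scalar $a$.

The polynomial $\pi(v)=aH_d(z,u)\prod_j(v-z_j)$ equals $f$ at $u$. It satisfies $|\pi|\le|f|$ on the support, because $H_d$ is nonincreasing. Therefore
$$\kappa_\nu(u)^2=\pi(u)^2\le\bar\kappa_\nu(u)\int\pi^2d\nu\le\bar\kappa_\nu(u)\int f^2d\nu=\bar\kappa_\nu(u)\kappa_\nu(u).\qquad∎$$

**Independence.** Give each layer two tables of independent Bernoulli$(\mu_{i,t})$ rewards, one for training and one for calibration. Reading the rewards from these tables does not change the law of the process.

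The *input* of a layer is the sequence of sets $\mathcal A$ with which it is entered, with $\emptyset$ in rounds that do not reach it. The input determines the layer's training rounds, phases and readiness. In particular, the readiness consulted in Step 3 depends only on the earlier input of layer $\ell-1$.

By induction on $t$, the decisions of layer $\ell$ at round $t$ are functions of its input up to $t$ and of its own tables before $t$. So the input of layer $\ell$ depends only on the tables of higher layers, and is independent of the tables of layer $\ell$.

**Lemma 5.** *Condition on the input of layer $\ell$. Each phase $p$ has a random variable $Y_p\ge0$ with $\mathbb P(Y_p>C\sigma_\ell y)\le Ce^{-y^2}$ for $y\ge1$, such that every estimate computed from $p$ in Step 2 has error at most $Y_p$. If the current cell is full and has rank $k$, the error is at most $Y_p/k$.*

*Proof.* The ages at which Step 2 consults $p$ are now deterministic. If $p$ belongs to arm $i$, the forecast error at these ages is $Z(u)=\boldsymbol\omega(u)^\top\boldsymbol\zeta$, where
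$$\boldsymbol\zeta=\sum_s\boldsymbol\omega(u_s)\big(r_s-\phi_i(u_s)\big)-\int\boldsymbol\omega\phi_i\,d\nu_0.$$
By orthonormality, Hoeffding's lemma and the Cauchy–Schwarz inequality, $\boldsymbol a^\top\boldsymbol\zeta$ has sub-Gaussian norm at most $C\|\boldsymbol a\|$ for every vector $\boldsymbol a$. By Lemma 4, $Z(u)$ has norm at most $C\sigma_\ell$, and $Z(u)-Z(u')$ has norm at most $C|\kappa_\nu(u)-\kappa_\nu(u')|^{1/2}$.

We apply Dudley's inequality [15, Thm. 8.1.6]. If the sub-Gaussian norms of the increments are bounded by a metric with diameter at most $D$ and covering numbers $\mathcal N(\varepsilon)$, then with probability at least $1-2e^{-y^2}$ the oscillation is at most $C(\int_0^D\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+Dy)$.

On a set where $B_\ell\kappa_\nu$ lies in an interval of length $\delta$, we may take $D=C\sigma_\ell\sqrt\delta$ and $\mathcal N(\varepsilon)\le\lceil D^2/\varepsilon^2\rceil$. The oscillation of $Z$ there is thus at most $C\sigma_\ell\sqrt\delta\,y$, with the same probability. The case $\delta=1$ controls $\max|Z|$. The case $\delta=k^{-4}$ controls the oscillation $O_{k,b}$ over the ages that fall in interval $b$ of rank $k$.

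Let $\Xi_{k,b}$ be the sum of the centered calibration rewards of cell $(p,k,b)$, divided by $B_\ell k^4$. At most $B_\ell k^4$ rewards are selected, each predictably. By the Azuma–Hoeffding inequality, $|\Xi_{k,b}|\le\sigma_\ell y/k^2$ with probability at least $1-2e^{-y^2}$. Put
$$Y_p=\max|Z|+\sup_{k,b}k\,(O_{k,b}+|\Xi_{k,b}|).$$
Apply the bounds for rank $k$ with $ky$ in place of $y$. Since $\sum_kk^4e^{-k^2y^2}\le Ce^{-y^2}$, the tail bound follows.

In a full cell, the error equals $Z(u)$, minus the average of $Z$ over the cell's samples, plus $\Xi_{k,b}$. Its absolute value is at most $O_{k,b}+|\Xi_{k,b}|\le Y_p/k$. ∎

*Proof of Theorem 1.* Whenever Step 2 is executed in layer $\ell$, let $i^\circ$ be the best arm of $\mathcal A$, and put $\delta_i=(|\hat\mu_i-\mu_{i,t}|-\epsilon_\ell)^+$. Let $D_\ell$ be the sum of $\delta_{i^\circ}$ over these rounds, plus the sum of $\delta_i$ over all uses in layer $\ell$.

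The input determines $i^\circ$ and its phase $p$. So in each round,
$$\mathbb E\delta_{i^\circ}\le\mathbb EY_p^4/\epsilon_\ell^3\le C\sigma_\ell^4/\epsilon_\ell^3=C\epsilon2^{-\ell}.$$
A used arm has a full cell, so a use at rank $k$ contributes only if $k<Y_p/\epsilon_\ell$. A phase has at most $B_\ell2^k$ uses at ranks up to $k$. Its uses therefore contribute at most $B_\ell Y_p2^{Y_p/\epsilon_\ell}$, whose expectation is at most $CB_\ell\sigma_\ell$ because $\epsilon_\ell\ge\sigma_\ell$. With (3), we obtain
$$\mathbb ED_\ell\le Cn\epsilon2^{-\ell}.\tag{5}$$

If Step 5 removes $i^\circ$, then $\mu_{i^\circ,t}-\mu_{j,t}\le\delta_{i^\circ}+\delta_j$, and $j$ is used and retained. The total loss in the best available mean due to eliminations is thus at most $\sum_\ell D_\ell$.

It remains to compare the played arm with the best arm of the last layer entered. Every $i\in\mathcal A'$ satisfies
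$$\mu_{i^\circ,t}-\mu_{i,t}\le4\epsilon_\ell+\delta_{i^\circ}+\delta_i.\tag{6}$$
There are three kinds of rounds.

*Rounds that finish the loop.* The played arm is used in layer 0. By (6), these rounds cost at most $4n\epsilon+D_0$.

*Training rounds.* An arm trained in layer $\ell<\Lambda$ has just been used in layer $\ell+1$. By (6) for that layer, these rounds cost at most $4\epsilon_{\ell+1}\Phi_\ell B_\ell+D_{\ell+1}$. Training in layer $\Lambda$ costs at most $\epsilon_\Lambda\Phi_\Lambda B_\Lambda$, since $\epsilon_\Lambda\ge1$. By (3) and (5), the expected cost of training in layer $\ell$ is at most $Cn\epsilon(\ell+1)2^{-\ell}$.

*Calibration rounds.* A phase with final rank $k_p$ takes at most $B_\ell k_p^9$ calibration samples. By (6), the cost in layer $\ell$ is at most $D_\ell+B_\ell\sum_pk_p^9(4\epsilon_\ell+Y_p)$. Since $\sum_pN_p\le2n$, concavity and (3) give
$$\sum_pk_p^{18}\le C\sum_p\Big(1+\frac{N_p}{B_\ell}\Big)^{1/4}\le C\Phi_\ell\Big(1+\frac{2n}{\Phi_\ell B_\ell}\Big)^{1/4}\le C\Phi_\ell2^\ell.$$
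By the Cauchy–Schwarz inequality, the expected cost is at most
$$\mathbb ED_\ell+C\Phi_\ell B_\ell\epsilon_\ell2^{\ell/2}\le Cn\epsilon(\ell+1)2^{-\ell/2}.$$

Summing over the layers gives $\mathbb E\,\mathrm R(n)\le Cn\epsilon\le C\sqrt{\gamma Kn}$. ∎

## 5 Lower Bound

We now show that no algorithm does better by more than an absolute constant, once $K$ and $n/K$ are large.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every regular basis with $d\ge2$ there is $K_0$ such that, whenever $K\ge K_0$ and $n\ge K_0K$,*
$$\mathrm R^*(n,K)\ge c\sqrt{dKn\min\{d\log K,\ \log(n/K)\}}.$$
*This holds even if the arms arrive at evenly spaced times known to the algorithm.*

Enlarging $K_0$ to at least $\max\{d,G_0\}$ and applying Theorem 1 gives the minimax rate.

**Corollary 1.** *Fix a regular basis with $d\ge2$, and let $K$ and $n/K$ exceed a threshold depending on the basis and $S$. Then, with absolute constants,*
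$$\mathrm R^*(n,K)=\begin{cases}\Theta\big(\sqrt{dKn\log(n/K)}\big)&\text{if }n\le K^{d+1},\\[2pt]\Theta\big(d\sqrt{Kn\log K}\big)&\text{if }n\ge K^{d+1}.\end{cases}$$

To prove Theorem 2, we first construct the brief surge described in the introduction. It is built from a power of the Fejér kernel, a standard device in approximation theory. Put
$$m=\lfloor(d+1)/3\rfloor\ge d/4,\qquad\rho=1+\frac1{2m^2},\qquad\xi=1+\frac1{m^2}.$$

**Lemma 6.** *For every $s>0$ below a threshold depending on the basis, there is $\psi_s\in V_d$ with the following properties.*

(a) *If $x=u/s\in[0,\xi]$, then $0\le\psi_s(u)\le44x(1+m^2|1-x|)^{-2}$.*

(b) *$\psi_s\ge1/4$ on $[s,\rho s]$, and $\psi_s\le0$ on $[\xi s,1]$.*

(c) *$\psi_s'\le G/s$ on $[0,1]$, and the weight vector of $\psi_s$ has norm at most $Gs^{-d}$.*

*Proof.* Let $F$ be the polynomial of degree $m-1$ defined by
$$F(\cos^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2.$$
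Its zeros are $\cos^2(j\pi/m)$ for $1\le j<m$. Put
$$P(x)=x^{d+2-3m}\big(1+m^2(1-x)\big)F(x)^3.$$
The exponent $d+2-3m$ lies in $\{1,2,3\}$. The polynomial $P$ has degree $d$ and a negative leading coefficient. All its zeros lie in $[0,\xi]$, and the largest is $\xi$.

Write $v=m^2|1-x|$. On $[0,1]$ we have $0\le F\le\min\{1,1/v\}\le2/(1+v)$, so $0\le P\le8x(1+v)^{-2}$. On $[1,\xi]$, write $x=\cosh^2\vartheta$ with $\vartheta\ge0$. Then $m\vartheta\le m\sinh\vartheta\le1$, so $1\le F\le\sinh^21<1.39$. It follows that $0\le P\le44x(1+v)^{-2}$ on $[1,\xi]$, and $P\ge1/2$ on $[1,\rho]$.

Let $z$ list the zeros of $u\mapsto P(u/s)$ with multiplicity, and define
$$\psi_s(u)=P(u/s)\,\frac{H_d(z,u)}{H_d(z,0)}.$$
This is a negative multiple of $h_z$, so it belongs to $V_d$. The ratio lies in $(0,1]$ on $[0,1]$, and its derivative is bounded in absolute value by $G$. For small $s$, it is therefore at least $1/2$ on $[0,2s]$. This proves (a), (b), and the derivative bound on $[0,\xi s]$. On $[\xi s,1]$, the function $\psi_s$ is nonincreasing by Lemma 2.

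Finally, $|\psi_s|\le Gs^{-d}$ on $[0,1]$. All norms on $V_d$ are equivalent, which bounds the weight vector. ∎

*Proof of Theorem 2.* Put
$$J=\Big\lfloor\min\Big\{\frac{\log_2K}4,\ \frac{\log_2(n/K)}{8d}\Big\}\Big\rfloor,\qquad Q=2^J,\qquad\Delta=c_0m\sqrt{JK/n},$$
where $c_0\le1$ is an absolute constant chosen at the end. Increasing $K_0$ makes $Q$ as large as we need in terms of the basis.

**Arrivals and surges.** Let $w=Q^{-2}$ and $s_0=Q^{-3}/2$, so that $Ks_0\ge Q/2$. Arm $i$ arrives at round $t_i=1+\lfloor(i-1)n/K\rfloor$. Write $v_t=(t-1)/n$. Any subinterval of $[0,1)$ of length $x\ge s_0$ contains at least $Kx/2$ of the arrival times $v_{t_i}$.

Consider the integers $b\ge0$ with $s_b:=s_0\rho^b\le w/2$. Independently for each arm, draw the label $b$ with probability
$$q_b=\frac1{JKs_b},$$
and otherwise draw the label $\varnothing$. For large $Q$ we have $\sum_bq_b\le2(2m^2+1)/Q\le1/2$. Let $\psi^{(i)}=\psi_{s_b}$ if arm $i$ has label $b$, and $\psi^{(i)}=0$ if it has label $\varnothing$.

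**CTRs.** Divide $[0,1)$ into epochs of length $w$, and let $\tau(v)=w\lfloor v/w\rfloor$ be the start of the epoch containing $v$. Put $\chi(u)=(g_1(u)-g_1(0))/|g_1'(0)|$. Since $-g_1'(u)=H_1(u,u)>0$, we have $\chi'\le-1/G$ and $|\chi(u)+u|\le Gu^2$ on $[0,1]$. Define
$$\beta(v)=\tfrac12+a\,(2\tau(v)-v),\qquad\phi_i(u)=\beta(v_{t_i})+a\chi(u)+\Delta\psi^{(i)}(u),$$
where $a=G_1\Delta Q^3$. By Lemma 6(c), a large enough constant $G_1$, depending only on the basis, makes every $\phi_i$ nonincreasing.

The weight vector of $\phi_i$ is within $G\Delta Q^{3d}\le G\sqrt J\,Q^{-d}$ of $(\frac12,0,\dots,0)$. For large $Q$, its norm is at most 1 and $\phi_i$ takes values in $[\frac14,\frac34]$ on $[0,1]$. Every draw of the labels is thus a valid instance.

The baseline $\beta$ has slope $-a$ within each epoch. If arm $i$ arrived in the current epoch, then for large $Q$,
$$\big|\mu_{i,t}-\beta(v_t)-\Delta\psi^{(i)}(u_{i,t})\big|\le Gaw^2\le\Delta/200.\tag{7}$$
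If it arrived in an earlier epoch, then
$$\mu_{i,t}\le\phi_i(0)=\beta(v_{t_i})\le\tfrac12+a(\tau(v_t)-w)\le\beta(v_t).\tag{8}$$

**Reward of the best arm.** Call round $t$ *late* if $v_t-\tau(v_t)\ge w/2$. There are at least $n/2-Q^2\ge n/3$ late rounds. Fix one of them.

For each $0\le j<J$, at least $K2^js_0/2$ arms have age in $(2^js_0,2^{j+1}s_0]$, and all of them arrived in the current epoch. The age of such an arm lies in $[s_b,\rho s_b]$ for some $b$ with $q_b\ge1/(JK2^{j+1}s_0)$. These probabilities sum to at least $1/4$ over the arms. So with probability at least $1-e^{-1/4}>1/5$, one of these arms has $\psi^{(i)}(u_{i,t})\ge1/4$.

In any case, some arm of the current epoch has age at most $s_0$, and hence $\psi^{(i)}(u_{i,t})\ge0$. By (7),
$$\mathbb E\max_{i\in\mathcal K_t}\mu_{i,t}\ge\beta(v_t)+\Delta/20-\Delta/200.$$

Let $X=\sum_t\psi^{(I_t)}(u_{I_t,t})^+$ be the total surge collected by the algorithm. We discard the nonnegative regret of the rounds that are not late, and apply (7) and (8) to the played arm. This gives
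$$\mathbb E\,\mathrm R(n)\ge\Delta\,(n/75-\mathbb EX).\tag{9}$$

**Reward of the algorithm.** Put
$$X_{i,b}=\sum_{t\ge t_i}\mathbf 1\{I_t=i\}\,\psi_{s_b}(u_{i,t})^+,$$
and let $\mathbb E_{i,b}$ and $\mathbb E_{i,\varnothing}$ denote expectation given the label of arm $i$. Then $\mathbb EX=\sum_{i,b}q_b\mathbb E_{i,b}X_{i,b}$. We need two deterministic bounds.

First, a surge is short. Summing the bound of Lemma 6(a) over the multiples of $1/n$ gives
$$X_{i,b}\le W_b:=88\,(1+2ns_b/m^2)\le Cns_b/m^2.\tag{10}$$

Second, different surges overlap little. Fix an age $u>0$, and consider the indices with $x_b=u/s_b\le\xi$. The intervals $[x_b,\rho x_b)$ are disjoint and have lengths $x_b/(2m^2)\le m^{-2}$. On each of them, $1+m^2|1-x|$ is at most twice its value at $x_b$. Therefore
$$\sum_b\psi_{s_b}(u)^+\le352\,m^2\int_{\mathbb R}\frac{dx}{(1+m^2|1-x|)^2}=704.$$
At age zero the sum vanishes. Consequently,
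$$\sum_{i,b}X_{i,b}\le704\,n.\tag{11}$$

Now fix $i$ and $b$. Consider the joint law of the other labels, the algorithm's randomness, and the history through the last round with $u_{i,t}\le\xi s_b$. These data determine $X_{i,b}$. Let $f_\varnothing$ and $f_b$ be their densities under the two labels of arm $i$.

During these rounds, the two means of arm $i$ differ by $\Delta\psi_{s_b}\in[0,88\Delta]$ and lie in $[\frac14,\frac34]$. The chain rule for relative entropy gives
$$\mathrm{KL}(f_\varnothing\|f_b)\le C\Delta^2\,\mathbb E_{i,\varnothing}X_{i,b}.$$
We also have $f_b\le2f_\varnothing+2(\sqrt{f_b}-\sqrt{f_\varnothing})^2$ and $\int(\sqrt{f_b}-\sqrt{f_\varnothing})^2\le\mathrm{KL}(f_\varnothing\|f_b)$. Together with (10), these yield
$$q_b\mathbb E_{i,b}X_{i,b}\le(2q_b+Cq_bW_b\Delta^2)\,\mathbb E_{i,\varnothing}X_{i,b}\le C(Q^{-1}+c_0^2)\,\mathbb E_{i,\varnothing}X_{i,b}.$$

The label $\varnothing$ has probability at least $1/2$, so $\mathbb E_{i,\varnothing}X_{i,b}\le2\mathbb EX_{i,b}$. Summing over $i$ and $b$ and using (11), we get $\mathbb EX\le C(Q^{-1}+c_0^2)n$. This is at most $n/150$ for a small absolute $c_0$ and large $Q$.

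By (9), some draw of the labels has expected regret at least
$$\frac{n\Delta}{150}=\frac{c_0}{150}\,m\sqrt{JKn}.$$
Since $m^2J\ge c\,d\min\{d\log K,\log(n/K)\}$, the theorem follows. ∎

**Remark.** For exponential bases, Theorem 2 also holds when all weights must be nonnegative. Take
$$\beta(v)=\tfrac12+G_1\Delta Q^{3d}\sum_ke^{-\lambda_kv},\qquad\phi_i(u)=\beta(v_{t_i}+u)+\Delta\psi^{(i)}(u).$$
For large $G_1$, Lemma 6(c) makes the weights nonnegative, and they remain within $G\Delta Q^{3d}$ of $(\frac12,0,\dots,0)$. The left side of (7) is then zero for every arm. So (8) is not needed, and the rest of the proof is unchanged.

## 6 Conclusion

We have determined the minimax regret of time-decaying bandits up to absolute constants, for every fixed regular basis with $d\ge2$ and all sufficiently large $K$ and $n/K$. In this range, the order of the regret depends on the basis only through $d$.

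Three questions remain open.

1. Our threshold $K_0$ is large, so the lower bound says nothing about the 100-arm simulations of [10]. The rate for small $K$ is unknown.
2. Our construction needs $d\ge2$, and we do not know whether a single decaying function already forces a logarithmic factor.
3. Our construction uses arrivals, and we do not know the rate when all arms are present from the start.
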